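# Sharp Black-Box Complexity Bounds for the Multilevel Monte Carlo Approximation of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of an uncertain model output $Q$ is often described through a parametric expectation $\Phi(\vartheta)=\mathbb E\,\phi(\vartheta,Q)$. We study the cost of approximating $\Phi$, or one of its derivatives, in the uniform norm, given a hierarchy of approximations to $Q$ with known bias, variance, and cost rates. We determine the order of the worst-case cost, logarithmic factors included, for Hölder functions on a cube and for analytic functions on an interval. The upper bounds need only pointwise variance estimates. The lower bounds hold for all adaptive randomized algorithms that observe the samples solely through evaluations of $\phi$.

These results sharpen the complexity theorems of Krumscheid and Nobile. Suppose, for example, that the parameter is scalar and that the variance decays faster than the cost grows. For analytic $\Phi$, the cost of accuracy $\varepsilon$ drops from their $\varepsilon^{-2}\log^4(\varepsilon^{-1})$ to $\varepsilon^{-2}\log(\varepsilon^{-1})\log\log(\varepsilon^{-1})$. If $\Phi$ and, uniformly in mean square, the sampled integrands have smoothness above $1/2$, the cost is of order $\varepsilon^{-2}$. Under the same rate condition we also lower the cost exponent for continuously differentiable distribution functions.

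**Key words.** multilevel Monte Carlo, parametric expectation, uniform approximation, median of means, lower bounds, distribution function

**AMS subject classifications.** 65C05, 65Y20, 41A25, 62C20

## 1. Introduction

Distribution functions, characteristic functions, and the objectives of many stochastic optimization problems have the form
$$\Phi(\vartheta)=\mathbb E\big(\phi(\vartheta,Q)\big),\qquad \vartheta\in\Theta .$$
When $Q$ is the output of a differential model, one can usually sample only approximations $Q_\ell$, whose accuracy and cost increase with the level $\ell$. Let $\alpha$, $\beta$, $\gamma$ be the rates of bias decay, variance decay, and cost growth, with $\beta\le2\alpha$. For a single $\vartheta$, the multilevel Monte Carlo method [9] reaches root mean squared error $\varepsilon$ at a cost of order
$$W(\varepsilon):=\begin{cases}\varepsilon^{-2},&\beta>\gamma,\\ \varepsilon^{-2}\log_2(\varepsilon^{-1})^2,&\beta=\gamma,\\ \varepsilon^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma.\end{cases}$$
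We ask how much more it costs to obtain $\Phi$, or a derivative of order $m$, uniformly on $\Theta$.

The closest earlier work is that of Krumscheid and Nobile [18]. Their Theorem 2.1 treats interpolated multilevel estimates on an interval, for $\Phi\in C^r$ with integer $r$ and for analytic $\Phi$. Their Theorem 2.2 uses level-dependent grids under a covariance condition with an exponent $\nu>0$, and their Theorem 2.4 covers derivatives. They give no lower bounds, and they suspect that their analysis with level-dependent grids can be improved in the analytic case.

We determine the optimal order of the cost. In the Hölder case we allow any dimension, any real $r>m$, and any mean-square smoothness $\eta\in[0,r]$ of the sampled integrands, where $\eta=0$ imposes no condition. The table compares the bounds on an interval for $\beta>\gamma$, with $T=\log_2(\varepsilon^{-1})$. The rows involving $\nu$ refer to dyadic piecewise polynomial interpolation; see Remark 2.1.

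| Setting | Bound in [18] | This work |
|---|---|---|
| analytic, $m=0$ | $\varepsilon^{-2}T^4$ | $\varepsilon^{-2}T\log T$ |
| analytic, $m\ge1$ | $\varepsilon^{-2}T^{4m+4}$ | $\varepsilon^{-2}T^{4m}$ |
| $C^r$, $m=0$, $\nu>1$ | $\varepsilon^{-2-\max\{0,\frac1r-\frac{\beta}{\alpha\nu}\}}T^2$ | $\varepsilon^{-2}$ |
| $C^r$, $m=0$, $0<\nu<1$ | $\varepsilon^{-2-\max\{\frac{\beta(1-\nu)}{\alpha\nu},\frac1r-\frac\beta\alpha\}}T^2$ | $\varepsilon^{-2-\frac{1-\nu}r}T$ |
| $C^r$, $m=0$, no covariance condition | $\varepsilon^{-2-\frac1r}T$ | $\varepsilon^{-2-\frac1r}T$ |

In every row our variance hypothesis is weaker, since the supremum over $\vartheta$ stands outside the expectation. The rate in the last row is unchanged. We prove that no algorithm using only evaluations of $\phi$ can improve it, even under the hypotheses of [18].

Several other works are related. Hierarchies of parameter grids go back to Heinrich; see [14, 15] for the complexity of parametric integration with exactly evaluable integrands, and [5] for parametric Itô integrals. De Angelis, Giles, and Reisinger [6] combine such grids with discretized differential equations through multi-index decompositions [13]. Kirchner, Nobile, Schwab, and Vanzan [17] optimize multilevel sample averages in Banach spaces by means of dimension-dependent type constants. Distribution functions are treated in [3, 10, 11]. In statistics, where no discretization hierarchy is present, uniform-norm rates are known for Hölder regression [23], for analytic signals [12], and, nearly optimally, for derivatives of the mean of functional data [4].

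Our estimators use the median-of-means device [21], applied on grids in the manner of chaining; compare [20]. What is new is the joint choice of grids, levels, and accuracies, and the proof that this choice is optimal.

Section 2 constructs the estimators, and section 3 proves the matching lower bounds. Section 4 applies the construction to the cumulative distribution function (CDF), and section 5 concludes.

## 2. Approximation of parametric expectations on a cube

Let $\Theta=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $\Theta$. Put
$$X_\ell(\vartheta)=\phi(\vartheta,Q_\ell),\qquad \Phi_\ell=\mathbb EX_\ell,\qquad \Delta_\ell=X_\ell-X_{\ell-1},\qquad X_{-1}=0 .$$
We fix a partial derivative $\partial$ of order $m\ge0$. An estimator $\hat G$ of $\partial\Phi$ is called *$\varepsilon$-accurate* if $\mathbb E\|\hat G-\partial\Phi\|^2\le\varepsilon^2$. An evaluation of $\phi$ or an arithmetic operation costs one unit.

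Throughout, $0<\varepsilon\le1/4$ and $T=\log_2(\varepsilon^{-1})$. Constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$, $m$, and the parameters in the assumptions.

**Assumption A1 (hierarchy).** *There are $c_0,\alpha,\beta,\gamma>0$ with $\beta\le2\alpha$ such that, for all $\ell\ge0$,*

(i) $\|\Phi-\Phi_\ell\|\le c_02^{-\alpha\ell}$;

(ii) $\sup_{\vartheta}\operatorname{Var}\Delta_\ell(\vartheta)\le c_0^2\,2^{-\beta\ell}$;

(iii) *a sample of $(Q_\ell,Q_{\ell-1})$ costs at most $c_02^{\gamma\ell}$.*

For $r>0$, let $C^r$ be the space of functions whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$, with the usual norm. For integer $r$ it contains all $r$ times continuously differentiable functions.

Divide $\Theta$ into dyadic cubes of side $2^{-j}$. Let $V_j$ be the space of possibly discontinuous piecewise polynomials of coordinate degree at most $\lceil r\rceil$ on these cubes. Derivatives in $V_j$ are taken cube by cube. Let $P_j$ be tensor product interpolation into $V_j$ at equispaced nodes, vertices included. Set $D_j=P_j-P_{j-1}$ and $\omega=\lceil r\rceil+1$. Scaling and Taylor's formula give the following standard facts.

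- **(P1)** A value of $P_jf$ is a linear combination of $O(1)$ values of $f$ in the same cube, with bounded coefficients. For $g\in V_j$, a value of $\partial g$ is such a combination of values of $g$, with coefficients $O(2^{mj})$.
- **(P2)** $\|\partial(f-P_jf)\|\lesssim2^{-(r-m)j}\|f\|_{C^r}$ if $m<r$.
- **(P3)** $\|D_jf\|\lesssim\min\{\|f\|,\,2^{-\omega j}\|f\|_{C^\omega}\}$.

**Assumption A2 (finite regularity).** *There are $r>m$ and $\eta\in[0,r]$ such that $\|\Phi\|_{C^r}\le c_0$ and, if $\eta>0$,*
$$\sup_\vartheta\operatorname{Var}\big((D_jX_\ell)(\vartheta)\big)\le c_0^2\,2^{-2\eta j}\qquad(j\ge1,\ \ell\ge0).\tag{1}$$

For $\eta=0$, inequality (1) follows, up to a constant, from A1(ii) and (P1). For $\eta>0$ it holds, up to a constant, if the centered fields $X_\ell-\Phi_\ell$ are bounded in $C^\eta$ as maps from $\Theta$ to $L^2(\mathbb P)$.

**Remark 2.1.** In [18] it is assumed that $\mathbb E\|\Delta_\ell\|^2\lesssim h_\ell^\beta$ with $h_\ell=s^{-\ell}h_0$. Passing to base $2$ multiplies $\alpha,\beta,\gamma$ by a common factor, which does not affect our bounds. That assumption implies A1(ii). It also gives $\|\Phi_\ell-\Phi_{\ell-1}\|\lesssim2^{-\beta\ell/2}$, so $\beta\le2\alpha$ is no restriction there. Hence the hypotheses of [18, Thm. 2.1] for finite regularity imply A1 and A2 with $\eta=0$.

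If hypotheses (iv) and (v) of [18, Thm. 2.2] hold for the operators $P_j$, uniformly in $j$ and $\ell$, then $\mathbb E\|D_j(X_\ell-\Phi_\ell)\|^2\lesssim2^{-\nu j}$. In that case A2 holds with $\eta=\min\{\nu/2,r\}$.

The next lemma combines the usual allocation of samples [9] with the median device [21].

**Lemma 2.1.** *Let $Z_t$ be finitely many random vectors in $\mathbb R^M$. Suppose that every coordinate of $Z_t$ has variance $\lesssim v_t$, that a draw of $Z_t$ costs $\lesssim c_t$, and that $\delta^2\lesssim v_t$. Then a coordinatewise median $Y$ of $O(\ln(2M))$ sums of sample averages satisfies $\mathbb E|Y-\sum_t\mathbb EZ_t|_\infty^2\lesssim\delta^2$, and its draws cost*
$$\lesssim\ln(2M)\,\delta^{-2}\Big(\sum_t\sqrt{v_tc_t}\Big)^2 .$$

*Proof.* Let $S=\sum_t\sqrt{v_tc_t}$ and $N_t=\lceil\delta^{-2}S\sqrt{v_t/c_t}\rceil$. The number being rounded is at least $\delta^{-2}v_t\gtrsim1$, so $\sum_tN_tc_t\lesssim\delta^{-2}S^2$. Average $N_t$ draws of each $Z_t$, all independent, and add the averages. Each coordinate of the result is unbiased and has variance at most some $\sigma^2\lesssim\delta^2$.

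Let $Y$ be the median of $R$ independent repetitions, where $R$ is the least odd integer with $R\ge\max\{3,\log_2M\}$. If a coordinate of $Y$ has error above $u\sigma$, then so do more than half of the repetitions. By Chebyshev's inequality this has probability at most $(2/u)^R$ for $u\ge1$. Thus, for $u\ge4$,
$$\mathbb P\Big(\big|Y-\textstyle\sum_t\mathbb EZ_t\big|_\infty>u\sigma\Big)\le M(2/u)^R\le(4/u)^3 .$$
Integration bounds the mean squared error by $48\sigma^2$. ∎

To state the main upper bound, define
$$\Lambda(a,x)=\begin{cases}1,&a<0,\\T^3,&a=0,\\T\varepsilon^{-ax},&a>0,\end{cases}\qquad \bar r=\max\Big\{r,\frac{2\alpha\eta}\beta\Big\},\qquad x_1=\frac1{r-m},\qquad x_2=\frac1{\bar r-m},$$
$$a_1=2m+d-2\eta,\qquad a_2=2m-2\eta\Big(1-\frac\gamma\beta\Big),\qquad a_3=2m+\frac{\gamma r-\beta\bar r}\alpha .$$
With $b=2m+\gamma m/\alpha-2\eta$, set
$$\lambda=\begin{cases}3,&2\alpha\eta<\beta r\text{ and }\beta=\gamma,\\3+\gamma/\alpha,&2\alpha\eta>\beta r\text{ and }b=0,\\1,&\text{otherwise.}\end{cases}$$

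**Theorem 2.2.** *Under Assumptions A1 and A2 there is an $\varepsilon$-accurate estimator of $\partial\Phi$ whose cost is at most a constant multiple of*
$$\mathfrak C_{\rm H}(\varepsilon):=\varepsilon^{-2}\Big(\Lambda(a_1,x_1)+\Lambda(a_2,x_2)+T^\lambda\varepsilon^{-a_3x_1}\Big).\tag{2}$$

The first term in (2) pays for evaluations of $\phi$, and the other two pay for samples.

*Proof.* It suffices to reach a mean squared error $\lesssim\varepsilon^2$ and then rescale $\varepsilon$. Put
$$J=\lceil x_1T\rceil,\qquad J_0=\lceil x_2T\rceil,\qquad L=\lceil rx_1T/\alpha\rceil,\qquad \ell(j)=\lceil2\eta j/\beta\rceil .$$
Since $rx_1=1+mx_1$ and $2\alpha\eta/\beta\le\bar r$, we have
$$\alpha L=T+mJ+O(1),\qquad \alpha\ell(j)\le T+mj+O(1)\quad(j\le J_0).\tag{3}$$
If $2\alpha\eta\ge\beta r$, the second relation is an equality at $j=J_0$.

*Step 1: Decomposition.* We define random terms $Z_t$. To each we assign a resolution $j$, such that $Z_t\in V_j$, and numbers $v_t,c_t$.

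The *initial terms* are $P_0X_0$, of resolution $0$, and, for $1\le j\le J_0$, the $O(1)$ terms
$$D_jX_{\ell(j)},\qquad P_{j-1}\Delta_\ell\quad\big(\ell(j-1)<\ell\le\ell(j)\big)$$
of resolution $j$. Their sum telescopes to $P_{J_0}X_{\ell(J_0)}$. For these terms take
$$v_t=2^{2(m-\eta)j},\qquad c_t=2^{2\eta\gamma j/\beta}+2^{dj}.$$
The *final terms* depend on the parameters.

(I) If $2\alpha\eta\le\beta r$, then $J_0=J$. We add the terms $P_J\Delta_\ell$ for $\ell(J)<\ell\le L$, of resolution $J$, with
$$v_t=2^{2mJ-\beta\ell},\qquad c_t=2^{\gamma\ell}+2^{dJ}.$$

(II) If $2\alpha\eta>\beta r$, we add the terms $D_jX_{L_j}$ for $J_0<j\le J$, of resolution $j$, where
$$L_j=\Big\lceil\frac{T+mj+\log_2w_j}\alpha\Big\rceil,\qquad w_j=\begin{cases}(j-J_0)^2,&b<0,\\T,&b=0,\\(J+1-j)^2,&b>0.\end{cases}$$
Here $v_t=2^{2(m-\eta)j}$ and $c_t=2^{\gamma L_j}+2^{dj}$.

By (P1), A1(ii), and (1), every value of $\partial Z_t$ has variance $\lesssim v_t$. A draw of $Z_t$ costs $\lesssim c_t$. Moreover,
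$$v_t\gtrsim\varepsilon^2 .\tag{4}$$
Indeed, $2^{2(m-\eta)j}\ge2^{-2(r-m)J}$ for $j\le J$ because $\eta\le r$. Also $2^{2mJ-\beta\ell}\ge2^{2mJ-2\alpha L}$ for $\ell\le L$ because $\beta\le2\alpha$.

*Step 2: Bias.* By (P2), $\|\partial(\Phi-P_J\Phi)\|\lesssim\varepsilon$. By (P1), A1(i), and (3), the quantity $\|\partial P_J\Phi-\sum_t\mathbb E\,\partial Z_t\|$ is $\lesssim2^{mJ-\alpha L}\lesssim\varepsilon$ in case (I). In case (II) it is
$$\lesssim2^{mJ_0-\alpha\ell(J_0)}+\sum_{J_0<j\le J}2^{mj-\alpha L_j}\lesssim\varepsilon\Big(1+\sum_jw_j^{-1}\Big)\lesssim\varepsilon .$$

*Step 3: Statistical error.* Let the block $\mathcal B_i$ contain the terms whose resolution satisfies $2^i\le j+1<2^{i+1}$. For the nonempty blocks set
$$S_i=\sum_{t\in\mathcal B_i}\sqrt{v_tc_t},\qquad u_i=(2^iS_i^2)^{1/3},\qquad U=\sum_iu_i,\qquad\delta_i=\varepsilon u_i/U .$$
Identify $\partial Z_t$, $t\in\mathcal B_i$, with its vector of cubewise nodal values in the finest space of the block. The dimension $M$ satisfies $\ln(2M)\lesssim2^i$, and the maximum of the absolute nodal values is uniformly equivalent to $\|\cdot\|$.

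By (4), Lemma 2.1 applies to $\mathcal B_i$ with accuracy $\delta_i$. Let $\hat G$ be the sum of the resulting piecewise polynomials. Its root mean squared distance from $\sum_t\mathbb E\,\partial Z_t$ is $\lesssim\sum_i\delta_i=\varepsilon$. The draws cost
$$\lesssim\sum_i2^i\delta_i^{-2}S_i^2=\varepsilon^{-2}U^3 .$$
Each sample average is formed in its own space $V_j$, and the averages are added from coarse to fine. Together with linear-time selection of medians, this takes $O(2^{dj})$ further operations per term and repetition. The cost of the draws dominates this work.

*Step 4: Cost.* The map $y\mapsto y^{2/3}$ is subadditive. We may therefore bound the numbers $\sqrt{v_tc_t}$ by a sum of boundedly many nonnegative families and treat each family separately. Since $\sum_{2^i\le J+1}2^{i/3}\lesssim T^{1/3}$,
$$\text{a family with total sum }S\text{ contributes }O(TS^2)\text{ to }U^3 .\tag{5}$$
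The family $2^{aj/2}$, $0\le j\le\lceil xT\rceil$, contributes $O(\Lambda(a,x))$. For $a\ge0$ this follows from (5), and for $a<0$ from the convergence of $\sum_i(2^i2^{a2^i})^{1/3}$. Note also that $T\varepsilon^{-ax}\lesssim\Lambda(a,x)$ for every $a$ and $x>0$.

The initial terms satisfy $\sqrt{v_tc_t}\le2^{a_1j/2}+2^{a_2j/2}$. They contribute $O(\Lambda(a_1,x_1)+\Lambda(a_2,x_2))$.

In case (I), the final terms satisfy
$$\sqrt{v_tc_t}\le2^{(m+d/2)J-\beta\ell/2}+2^{mJ+(\gamma-\beta)\ell/2}.$$
The first family has $S^2\lesssim\varepsilon^{-a_1x_1}$. The second has $S^2\lesssim\varepsilon^{-a_2x_2}$ if $\beta>\gamma$, and $S^2\lesssim\varepsilon^{-a_3x_1}$ if $\beta<\gamma$. If $\beta=\gamma$, it has $O(T)$ equal members, and only $O(1)$ when $2\alpha\eta=\beta r$. Thus $S^2\lesssim T^{\lambda-1}\varepsilon^{-a_3x_1}$ in that case.

In case (II), the final terms satisfy
$$\sqrt{v_tc_t}\lesssim2^{a_1j/2}+\big(\varepsilon^{-\gamma/\alpha}2^{bj}w_j^{\gamma/\alpha}\big)^{1/2}.$$
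The first family has already been treated. Since $\bar r=2\alpha\eta/\beta$, substitution gives
$$\gamma/\alpha+bx_2=a_2x_2,\qquad\gamma/\alpha+bx_1=a_3x_1 .\tag{6}$$
Hence the second family has $S^2\lesssim\varepsilon^{-a_2x_2}$ if $b<0$, $S^2\lesssim\varepsilon^{-a_3x_1}$ if $b>0$, and $S^2\lesssim T^{2+\gamma/\alpha}\varepsilon^{-a_3x_1}$ if $b=0$.

In every case, (5) yields $\varepsilon^{-2}U^3\lesssim\mathfrak C_{\rm H}(\varepsilon)$. ∎

For the function itself the formula is shorter.

**Corollary 2.3.** *Under Assumptions A1 and A2 with $m=0$, the cost bound (2) is of order*
$$\begin{cases}\varepsilon^{-2},&\eta>d/2,\\\varepsilon^{-2}T^3,&\eta=d/2,\\\varepsilon^{-2-(d-2\eta)/r}\,T,&\eta<d/2,\end{cases}\quad+\quad\begin{cases}\varepsilon^{-2},&\beta>\gamma,\\T\,W(\varepsilon),&\beta\le\gamma.\end{cases}$$

*Proof.* The first summand is $\varepsilon^{-2}\Lambda(a_1,x_1)$. The value $\lambda=3+\gamma/\alpha$ cannot occur, because $b=-2\eta$.

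If $\beta>\gamma$, then $a_3<0$. Also $a_2<0$, unless $\eta=0$, in which case $a_2=0$ and the first summand dominates. If $\beta=\gamma$, then $a_2=0$ and $a_3\le0$. If $\beta<\gamma$, then $\lambda=1$ and $\max\{a_2x_2,a_3x_1\}=(\gamma-\beta)/\alpha$. ∎

### 2.1. Approximation of analytic functions

In the analytic case we take $\Theta=[-1,1]$ and assume no regularity of the fields $X_\ell$.

**Assumption A3 (analyticity).** *For some $\rho>1$, the function $\Phi$ extends analytically to the open ellipse with foci $\pm1$ and sum of semiaxes $\rho$, and $|\Phi|\le c_0$ there.*

Differentiating a polynomial amplifies errors most near the endpoints. When $m\ge1$, we therefore estimate the interior nodal values less accurately than those near $\pm1$.

**Theorem 2.4.** *Under Assumptions A1 and A3 there is an $\varepsilon$-accurate estimator of $\Phi^{(m)}$ whose cost is at most a constant multiple of*
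$$\mathfrak C_{\rm A}(\varepsilon):=\begin{cases}\big(\varepsilon^{-2}T+W(\varepsilon)\big)\log_2T,&m=0,\\W(\varepsilon T^{-2m}),&m\ge1.\end{cases}$$

*Proof.* We use Markov's inequality $\|p'\|\le n^2\|p\|$ for polynomials of degree at most $n$ [7, Chap. 4]. The $k$th Chebyshev coefficient of $\Phi$ has modulus at most $2c_0\rho^{-k}$ [24, Thm. 8.1]. Hence, for $n=\lceil CT\rceil$ with $C\ge1$ large enough, the Chebyshev truncation $p_n$ satisfies
$$n^{2m}\|\Phi-p_n\|+\|(\Phi-p_n)^{(m)}\|\lesssim\varepsilon .\tag{7}$$

*Step 1: An extension operator.* We use an operator of de la Vallée Poussin type. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\Psi(t)=\sum_{k\in\mathbb Z}\chi(k/n)e^{\mathrm ikt}$. Poisson summation gives
$$|\Psi^{(q)}(t)|\lesssim n^{q+1}(1+n|t|)^{-3}\qquad(|t|\le\pi,\ q=0,1,2).\tag{8}$$
Let $t_i=\pi i/(2n)$ and $\theta_i=\cos t_i$. Extend data $y_0,\dots,y_{2n}$ evenly to indices modulo $4n$, and define a polynomial $\mathcal Vy$ of degree less than $2n$ by
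$$(\mathcal Vy)(\cos t)=g(t):=\frac1{4n}\sum_{i\bmod4n}y_i\Psi(t-t_i).$$
By discrete orthogonality, $\mathcal V$ reproduces polynomials of degree at most $n$ from their values at the $\theta_i$. By (8), $\|\mathcal Vy\|\lesssim\max_i|y_i|$.

Set $w(t)=1+n|\sin t|$. We claim that
$$\|(\mathcal Vy)^{(m)}\|\lesssim n^{2m}\max_i\frac{|y_i|}{w(t_i)}\qquad(m\ge1).\tag{9}$$
Normalize the maximum to $1$. With distances taken modulo $2\pi$, we have $w(t_i)\le w(t)(1+n|t-t_i|)$. Thus (8) gives $|g^{(q)}(t)|\lesssim n^qw(t)$ for $q=1,2$.

If $|\sin t|\ge1/n$, the bound on $g'$ gives $|g'(t)|\lesssim n^2|\sin t|$. Otherwise the same inequality follows by integrating $g''$ from the nearest multiple of $\pi$, where $g'$ vanishes. Since $(\mathcal Vy)'(\cos t)=-g'(t)/\sin t$, this proves (9) for $m=1$. Markov's inequality gives the remaining cases.

By (7), polynomial reproduction, and Markov's inequality, the exact data $y_i=\Phi(\theta_i)$ satisfy $\|(\Phi-\mathcal Vy)^{(m)}\|\lesssim\varepsilon$. We output $(\mathcal V\hat y)^{(m)}$ for estimated data $\hat y$. Forming this polynomial takes $O(n^2)$ operations, which is negligible.

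*Step 2: The data.* Apply Lemma 2.1 to the values of $\Delta_\ell$ at $M$ nodes, for $\ell\le\lceil\log_2(\delta^{-1})/\alpha\rceil$, with $v_\ell=2^{-\beta\ell}$ and $c_\ell=2^{\gamma\ell}+M$. For $\delta\le1/4$, this estimates $M$ values of $\Phi$ with mean squared maximum error $\lesssim\delta^2$ at cost
$$\lesssim\ln(2M)\big(M\delta^{-2}+W(\delta)\big).\tag{10}$$
For $m=0$, the choice $M=2n+1$, $\delta=\varepsilon$ proves the claim.

For $m\ge1$, put $\delta=\varepsilon n^{-2m}$. Let group $k\ge0$ consist of the nodes with $2^k\le w(t_i)<2^{k+1}$. It has $O(2^k)$ members, since $n\sin t_i\ge\min\{i,2n-i\}$. Estimate each nonempty group with accuracy $\delta_k=2^{3k/4}\delta\le\varepsilon$. Then
$$\mathbb E\max_i\frac{|\hat y_i-y_i|^2}{w(t_i)^2}\lesssim\sum_k4^{-k}\delta_k^2\lesssim\delta^2,$$
and (9) gives a mean squared error $\lesssim\varepsilon^2$. Since $W(\delta_k)\le2^{-3k/2}W(\delta)$, the total cost is, by (10),
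$$\lesssim\sum_k(k+1)\big(2^{-k/2}\delta^{-2}+2^{-3k/2}W(\delta)\big)\lesssim W(\delta).\qquad∎$$

**Remark 2.2.** Part of the gap to the analytic bounds stated in [18] comes from their final estimate $\log T\lesssim T$. Without it, their argument gives $\varepsilon^{-2}T^{4m+1}(\log T)^3$ for $\beta>\gamma$. Theorem 2.4 improves this as well, by a factor $(\log T)^2$ for $m=0$ and by $T(\log T)^3$ for $m\ge1$.

## 3. Optimality of the complexity bounds

An *input* consists of $\phi$ and the joint law of $Q$ and the $Q_\ell$. A *black-box algorithm* may perform two operations:

- draw a new independent sample on a level $\ell$, at cost $c_02^{\gamma\ell}$;
- evaluate $X_{\ell'}(\vartheta)$ on a previously drawn sample of level at least $\ell'$, at unit cost.

It learns about the input only through these evaluations. It may use randomness and the parameters in the assumptions, and it may choose levels, points, and its stopping time adaptively. All other computation is free. The estimators of section 2 and those of [18] are of this kind.

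We need the following testing inequality. It uses a standard change of measure [16, Lem. 1], and its logarithm is the familiar price of recovering many noisy bits simultaneously; compare [8].

**Lemma 3.1.** *Let $\mathbb P_s$, $s\in\{\pm1\}^n$, be probability measures, and let $A_s$ be disjoint events with $\mathbb P_s(A_s)\ge7/8$. Write $s^k$ for $s$ with its $k$th sign reversed. Then the relative entropies satisfy*
$$\frac1{n2^n}\sum_s\sum_{k=1}^n\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_{s^k})\ge\tfrac12\ln(8n).$$

*Proof.* Data processing gives $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^k})\ge-\frac78\ln\mathbb P_{s^k}(A_s)-\ln2$. By disjointness, $\sum_k\mathbb P_s(A_{s^k})\le1/8$ for each $s$. Hence the average of $\mathbb P_{s^k}(A_s)$ over $(s,k)$ is at most $1/(8n)$. Jensen's inequality gives the lower bound $\frac78\ln(8n)-\ln2\ge\frac12\ln(8n)$. ∎

**Theorem 3.2.** *Fix the parameters in the assumptions, and let $\varepsilon$ be sufficiently small.*

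(a) *A black-box algorithm that is $\varepsilon$-accurate for all inputs satisfying A1 and A2 has worst-case expected cost $\gtrsim\mathfrak C_{\rm H}(\varepsilon)$.*

(b) *A black-box algorithm that is $\varepsilon$-accurate for all inputs satisfying A1 and A3 has worst-case expected cost $\gtrsim\mathfrak C_{\rm A}(\varepsilon)$.*

*Part (b), and part (a) with $\eta=0$, remain true if A1(ii) is strengthened to $\|\Delta_\ell\|\le c_02^{-\beta\ell/2}$ almost surely.*

*Proof.* Let $B$ be $100$ times the worst-case expected cost, and stop the algorithm before its cost would exceed $B$. On every admissible input, the stopped algorithm has error less than $3\varepsilon$ with probability at least $1-\frac19-\frac1{100}\ge\frac78$. We bound $B$ from below.

It suffices to construct inputs that satisfy the bias, variance, and regularity bounds with some constant independent of $\varepsilon$. Multiplying $\phi$ by a fixed factor then restores $c_0$ and changes the claimed bounds only by constants.

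*Step 1: Inputs built from signs.* Consider $K$ layers with distinct levels $\ell_t$, amplitudes $\sigma_t$, numbers $0<\mu_t\le1/2$, and functions $\psi_{t,k}$, $1\le k\le n$. Given $s\in\{\pm1\}^n$, let the $\xi_{t,k}$ be independent random signs with means $s_k\mu_t$, and put
$$X_\ell=\sum_{t:\,\ell_t\le\ell}\sigma_t\sum_{k=1}^n\xi_{t,k}\psi_{t,k}.\tag{11}$$
This has the form $\phi(\cdot,Q_\ell)$, where $Q_\ell$ is an integer encoding the layers and signs that occur. Let $Q=Q_\ell$ for $\ell=\max_t\ell_t$.

Suppose that the $2^n$ targets $\partial\Phi$ are pairwise at distance at least $6\varepsilon$. The events that the output lies at distance less than $3\varepsilon$ from the respective targets are then disjoint. Thus Lemma 3.1 applies to the laws of the algorithm's record, even if further information is added to it.

Signs with means $\mu$ and $-\mu$ have relative entropy $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$. Disclose all signs in (11) whenever a sample on level $\ell$ is drawn. By the chain rule, this adds at most
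$$4\sum_{\ell_t\le\ell}\mu_t^2\lesssim2^{\gamma\ell}\max_t\big(\mu_t^22^{-\gamma\ell_t}\big)$$
to each $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^k})$, and evaluations add nothing. Therefore
$$B\gtrsim\ln(8n)\,\min_t\big(2^{\gamma\ell_t}\mu_t^{-2}\big).\tag{12}$$

If $K=1$ and every evaluation involves at most one sign, we may instead disclose only that sign, at the time of the evaluation. Each evaluation then adds at most $4\mu_1^2$ to the sum over $k$ of the relative entropies. In this situation
$$B\gtrsim n\ln(8n)\,\mu_1^{-2}.\tag{13}$$

*Step 2: Finite regularity.* We use $J,J_0,L,\ell(j),L_j$ from the proof of Theorem 2.2. Take $K$ pairs $(j_t,\ell_t)$ with distinct levels, and now put $v_t=2^{2mj_t-\max\{\beta\ell_t,2\eta j_t\}}$. We require that
$$j_t\le J,\qquad2^{\alpha\ell_t}\lesssim K2^{mj_t}/\varepsilon,\qquad v_t\gtrsim\varepsilon^2,\tag{14}$$
and that either the $j_t$ are distinct or $\beta\ell_t\ge2\eta j_t$ for all $t$.

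Let $j_*=\min_tj_t$, and let $z_1,\dots,z_n$ be the centers of the $n=2^{dj_*}$ dyadic cubes of side $2^{-j_*}$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial\psi(0)=1$. In (11) take
$$\psi_{t,k}=\psi\big(2^{j_t}(\cdot-z_k)\big),\qquad\sigma_t=C2^{-mj_t}\sqrt{v_t},\qquad\mu_t=\frac{3\varepsilon}{CK\sqrt{v_t}} .$$
By (14), $\mu_t\le1/2$ for a large constant $C$. Since $\sigma_t\mu_t=3\varepsilon2^{-mj_t}/K$, we have $\partial\Phi(z_k)=3\varepsilon s_k$. This gives the required separation.

These inputs are admissible. By (14) and the distinctness of the levels,
$$\|\Phi-\Phi_\ell\|\lesssim\sum_{\ell_t>\ell}2^{-\alpha\ell_t}\lesssim2^{-\alpha\ell},\qquad\|\Delta_\ell\|\lesssim2^{-\beta\ell/2},\qquad\|\Phi\|_{C^r}\lesssim\frac\varepsilon K\sum_t2^{(r-m)j_t}\lesssim1 .$$
The requirement following (14) gives $\sum_{t:\,j_t=i}\sigma_t\lesssim2^{-\eta i}$. For $\eta>0$, property (P3) and $\eta<\omega$ then yield
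$$\|D_jX_\ell\|\lesssim\sum_{i\ge0}2^{-\eta i}\min\{1,2^{\omega(i-j)}\}\lesssim2^{-\eta j}.$$

Inequality (12) now becomes
$$\varepsilon^2B\gtrsim(1+j_*)\,K^2\min_t\big(v_t2^{\gamma\ell_t}\big).\tag{15}$$
We make the following choices, using (13) in the second row and (15) in the others.

| Pairs $(j_t,\ell_t)$ | Used when | Lower bound for $\varepsilon^2B$ |
|---|---|---|
| $(0,0)$ | always | $1$ |
| $(J,0)$ | $a_1>0$ | $T\varepsilon^{-a_1x_1}$ |
| $(J_0,\ell(J_0))$ | $a_2>0$ | $T\varepsilon^{-a_2x_2}$ |
| $(j,\ell(j))$, $J_0/2\le j\le J_0$ | $a_2=0$, $\eta>0$ | $T^3$ |
| $(J,L)$ | $\lambda=1$ | $T\varepsilon^{-a_3x_1}$ |
| $(J,\ell)$, $\ell(J)\le\ell\le L$ | $\lambda=3$ | $T^3\varepsilon^{-a_3x_1}$ |
| $(j,L_j)$, $(J_0+J)/2\le j\le J$ | $\lambda=3+\gamma/\alpha$ | $T^{3+\gamma/\alpha}\varepsilon^{-a_3x_1}$ |

In rows four and seven, restrict $j$ to an arithmetic progression with a fixed step large enough to make the levels distinct. This is possible because $\eta>0$ in row four, while $b=0$ and $\eta>0$ force $m>0$ in row seven. Rows four, six, and seven have $K\asymp T$.

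In the first six rows, (14) follows from (3) and the inequalities proving (4). In row seven, $\alpha L_j=T+mj+\log_2T+O(1)$, which gives the second condition in (14). There we also have
$$\bar rj-(T+mj)=(\bar r-m)(j-x_2T)\gtrsim T .$$
Hence $\beta L_j\le2\eta j$ for small $\varepsilon$, so $v_t=2^{2(m-\eta)j}\gtrsim\varepsilon^2$. By (6), $v_t2^{\gamma L_j}\asymp T^{\gamma/\alpha}\varepsilon^{-a_3x_1}$, as the table requires. The other entries follow by substitution.

If $a_2=\eta=0$, then $a_1=d$, and row two already exceeds $T^3$. Thus the table accounts for every term of (2), except the first when $a_1=0$.

*Step 3: The case $a_1=0$.* Here $\eta=m+d/2$. Let $n=\lfloor\varepsilon^{-1/(2r+3d)}\rfloor$. Consider the $N\asymp n^d$ vectors $\kappa$ of positive integers with $\max_i\kappa_i\le\min\{n,2\min_i\kappa_i\}$. On every level take the same field
$$X(\vartheta)=\sum_\kappa|\kappa|^{-m-d}\,\xi_\kappa\cos(2\pi\kappa\cdot\vartheta),\qquad\xi\sim\mathcal N(u,I_N),$$
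where $Q=Q_\ell$ is a real number encoding $\xi$ measurably. Assumption A1 holds, and (P3) gives
$$\operatorname{Var}\big((D_jX)(\vartheta)\big)\lesssim\sum_\kappa|\kappa|^{-2\eta-d}\min\{1,(|\kappa|2^{-j})^{2\omega}\}\lesssim2^{-2\eta j}.$$
Give $u$ the prior distribution $\mathcal N(0,N\varepsilon^2I_N)$. Under this prior, $\mathbb E\|\Phi\|_{C^r}\lesssim N^{3/2}n^r\varepsilon\lesssim\varepsilon^{1/2}$. The input is therefore admissible with probability tending to one. For small $\varepsilon$, the stopped algorithm has error less than $3\varepsilon$ with overall probability at least $3/4$.

Each evaluation is a linear functional of one sampled vector $\xi$. Orthonormalize the successive functionals applied to each sample, discarding redundant ones. Given $u$ and the past, each remaining observation has law $\mathcal N(\langle e,u\rangle,1)$, for a unit vector $e$ determined by the past. By Bayes' formula, the posterior of $u$ is Gaussian with precision matrix
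$$H=(N\varepsilon^2)^{-1}I_N+\sum ee^{\mathsf T},\qquad\operatorname{tr}H\le\varepsilon^{-2}+B .$$

Write $\partial\Phi(\vartheta)=(Gu)(\vartheta)=\langle g(\vartheta),u\rangle$, with $G\colon\mathbb R^N\to L^2(\Theta)$. The columns of $G$ are orthogonal and have norms $\asymp|\kappa|^{-d}$. Its ordered singular values therefore satisfy $\varsigma_i\asymp1/i$. The centered posterior process $\zeta$ of $\partial\Phi$ has canonical distance $|H^{-1/2}(g(\vartheta)-g(\vartheta'))|$.

Suppose that $M=\lfloor\sqrt N\rfloor$ balls of radius $\delta$ in this distance cover $\Theta$. Replacing $g(\vartheta)$ by its value at the center of a ball containing $\vartheta$ defines an operator $G'$ of rank at most $M$. The $i$th singular value of $G-G'$ is at least $\varsigma_{i+M}$. In terms of the nuclear and Hilbert–Schmidt norms,
$$T\lesssim\sum_{i>M}\varsigma_i\le\|G-G'\|_{\rm nuc}\le\|(G-G')H^{-1/2}\|_{\rm HS}\,\|H^{1/2}\|_{\rm HS}\le\delta\sqrt{\operatorname{tr}H}.$$
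So, for some $\delta\asymp T/\sqrt{\operatorname{tr}H}$, the covering number exceeds $M$. Sudakov's inequality [19, Thm. 3.18] then gives
$$\mathbb E\|\zeta\|\gtrsim\delta\sqrt{\ln M}\gtrsim T^{3/2}(\varepsilon^{-2}+B)^{-1/2}.$$

The median and the mean of the norm of a centered Gaussian vector agree up to universal factors [19, Cor. 3.2]. By Anderson's inequality [1], no ball has larger Gaussian measure than the ball of the same radius about the mean. If $B\le c\,\varepsilon^{-2}T^3$ with $c$ and $\varepsilon$ small, every open ball of radius $3\varepsilon$ thus has posterior probability at most $1/2$. This contradicts the success probability $3/4$ and completes the proof of (a).

*Step 4: Analytic functions.* Let $N=\lfloor T/(2\log_2\rho)\rfloor$, and let $C_N(\vartheta)=\cos(N\arccos\vartheta)$. A polynomial $p$ is bounded on the ellipse by $\rho^{\deg p}\|p\|$ [7, Chap. 4]. Hence polynomials of degree at most $2N$ with $\|p\|\le3\varepsilon$ satisfy A3 with constant $3$.

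For $m=0$, put $n=N$ and $\delta=\varepsilon$. With $z_1,\dots,z_N$ the zeros of $C_N$, use the Hermite–Fejér polynomials
$$\psi_k(\vartheta)=(1-z_k\vartheta)\Big(\frac{C_N(\vartheta)}{N(\vartheta-z_k)}\Big)^2 .$$
They are nonnegative on $\Theta$, sum to one, and satisfy $\psi_k(z_k)=1$ [22, Chap. 1]. For $m\ge1$, put $n=1$, $\psi_1=C_N$, and $\delta=\varepsilon/C_N^{(m)}(1)\asymp\varepsilon T^{-2m}$.

Let $L'=\lceil\log_2(\delta^{-1})/\alpha\rceil$. In (11), use the single level $0$ if $\beta>\gamma$, the single level $L'$ if $\beta<\gamma$, and all levels $0,\dots,L'$ if $\beta=\gamma$. Set
$$\psi_{t,k}=\psi_k,\qquad\sigma_t=C2^{-\beta\ell_t/2},\qquad\mu_t=3\delta/(K\sigma_t).$$
Since $\beta\le2\alpha$, we have $\mu_t\le1/2$ for large $C$. The function $\Phi=3\delta\sum_ks_k\psi_k$ satisfies A3, and the targets are $6\varepsilon$-separated. Moreover, $\|\Delta_\ell\|\le C2^{-\beta\ell/2}$. The bias is at most $3\delta\lesssim2^{-\alpha\ell}$ for $\ell<L'$ and vanishes for $\ell\ge L'$. Thus (12) gives $B\gtrsim\ln(8n)W(\delta)$.

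It remains to obtain the term $\varepsilon^{-2}T\log_2T$ when $m=0$. Take independent signs $\xi_k$ with means $3\varepsilon s_k$, and an independent variable $Y$ uniform on $(0,1)$. Let $k(\vartheta,Y)$ be the least $k$ with $\psi_1(\vartheta)+\dots+\psi_k(\vartheta)\ge Y$. On all levels put $X_\ell(\vartheta)=\xi_{k(\vartheta,Y)}$, with $Q=Q_\ell$ encoding $(\xi,Y)$.

Then $|X_\ell|=1$ and $\Phi=3\varepsilon\sum_ks_k\psi_k$. The law of $Y$ does not depend on $s$, and once $Y$ is disclosed, each evaluation involves exactly one sign. The argument for (13) gives $B\gtrsim\varepsilon^{-2}N\ln(8N)$. This proves (b).

Finally, the inputs in Steps 2 and 4 satisfy the almost sure bound on $\|\Delta_\ell\|$, and Step 3 is not needed when $\eta=0$. ∎

## 4. Approximation of the CDF

Let $Q$ and the $Q_\ell$ be real valued, and let $\Theta=[0,1]$. Following [18, sect. 4], take $\phi(\vartheta,q)=(\vartheta-q)^+$, so that $\Phi'=F_Q$ when $F_Q$ is continuous on $\Theta$. For this integrand, the mean-square regularity that our estimator uses follows from the smoothness of $F_Q$. No density is required of the $Q_\ell$.

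Here the algorithm also reads the sampled values $Q_\ell$ and takes integer parts at unit cost. Constants may depend on $\|\Phi\|_{C^{k+2}}$.

**Corollary 4.1.** *Suppose that Assumption A1 holds for $\phi(\vartheta,q)=(\vartheta-q)^+$ with $\beta>\gamma$, and that $F_Q$ is $k+1$ times continuously differentiable on $\Theta$, where $k\in\mathbb N_0$. Then there is an $\varepsilon$-accurate estimator of $F_Q$ with cost*
$$\lesssim\begin{cases}\varepsilon^{-2},&\beta>3\gamma,\\\varepsilon^{-2}T^3,&\beta=3\gamma,\\\varepsilon^{-2-\frac{3\gamma/\beta-1}{k+1}}\,T,&\gamma<\beta<3\gamma.\end{cases}$$

*Proof.* We use the construction of Theorem 2.2 with $d=m=1$, $r=k+2$, and $\eta=3/2$. Replace $\alpha$ by $\min\{\alpha,\beta r/3\}$. This preserves A1 and places us in case (I), where (1) is needed only for $\ell=\ell(j)$.

Let $I=[y,z]$ be a dyadic interval of length $2^{1-j}$, and put
$$\tau(q)=\operatorname{dist}(q,\mathbb R\setminus I)=\phi(y,q)-2\phi\big(\tfrac{y+z}2,q\big)+\phi(z,q).$$
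On $I$, the function $\phi(\cdot,q)$ lies within $\tau(q)$ of one of the affine functions $0$ and $\vartheta-q$. Since $D_j$ annihilates affine functions, $|D_j\phi(\cdot,q)|\lesssim\tau(q)\le2^{-j}$ on $I$.

The expectation $\mathbb E\,\tau(Q_\ell)$ is a second difference of $\Phi_\ell$. It is therefore $\lesssim2^{-2j}+2^{-\alpha\ell}$, and so
$$\limsup_{\ell\to\infty}\operatorname{Var}\big((D_jX_\ell)(\vartheta)\big)\lesssim2^{-3j}\qquad(\vartheta\in I).$$
For $\ell\ge\ell(j)$, A1(ii) and (P1) bound the standard deviation of $D_j(X_\ell-X_{\ell(j)})(\vartheta)$ by a multiple of $2^{-\beta\ell(j)/2}\le2^{-3j/2}$. Letting $\ell\to\infty$ proves (1), up to a constant, at $\ell=\ell(j)$.

Next we use cumulative summation, as in [11, sect. 2.4]. For $N$ samples,
$$\sum_i(\theta-q_i)^+=\theta\,\#\{i:q_i\le\theta\}-\sum_{q_i\le\theta}q_i .$$
After the samples have been binned, these sums can be computed at all nodes of $P_j$ in $O(N+2^j)$ operations. The summands $2^{dj}$ may thus be deleted from the $c_t$. The remaining overhead, for $O(T)$ terms and $O(T)$ repetitions, is $O(T^22^J)\lesssim\varepsilon^{-2}$.

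All families involving $a_1$ now disappear from Step 4 of the proof of Theorem 2.2. Since $\beta>\gamma$, the others contribute $O(\Lambda(a_2,x_2))$, with $a_2=3\gamma/\beta-1$ and $x_2=1/(k+1)$. ∎

For $\beta>\gamma$, the cost exponent in [18, Cor. 4.1] is at least $2+3/(k+1)$. When evaluation costs are neglected, [3, Prop. 3.1] gives $2+2/(k+1)$ for $k=2$. The hypotheses of [11, Thm. 3] are formulated differently, but its multilevel regime gives $2+2\gamma/(\beta(k+1))$ for a mean-square convergence rate $\beta>\gamma$. The exponent in Corollary 4.1 is strictly smaller than each of these. The threshold $\beta=3\gamma$ is the one that Avikainen's estimate for indicator functions [2] yields at a single point.

## 5. Conclusion

Theorems 2.2, 2.4, and 3.2 determine, up to constants, the worst-case black-box cost of approximating a parametric expectation or one of its derivatives uniformly, under Assumption A1 together with A2 or A3. They show which overheads relative to a single expectation are unavoidable, and how much mean-square regularity removes them.

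Some questions remain open. The estimators use the rates and regularity parameters as inputs, and we have not studied their adaptive selection. The constants are not controlled as $d$ grows. Finally, Theorem 3.2 does not apply to a fixed integrand whose structure is known, so we do not claim that Corollary 4.1 is optimal.
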